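# ON THE LEARNING PREMIUM OF A BERNOULLI ARM WITH AN ARBITRARY PRIOR

Claude

*Autonomous unpublished manuscript*

## Summary

The reservation price (Gittins index) of a bandit arm exceeds its expected reward by a premium for learning. For Bernoulli arms with geometric discounting, we give an explicit formula that determines this premium within absolute constant factors, for every prior and every discount factor $\beta$. The formula also determines, within absolute constant factors, the optimal gain from learning with two or more independent arms whose priors have a common mean.

We then settle two assertions of Roberts and Weitzman about such arms. Mean preserving spreads are guaranteed not to lower the reservation price if and only if $\beta\le 1/2$, although at any $\beta$ they preserve a fixed fraction of the premium. At no $\beta$ is the reservation price guaranteed to decline on average. The largest factor by which sampling can multiply the expected premium is of order $\log(2/(1-\beta))$.

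## Introduction

The index theorem reduces the choice among uncertain projects to one number per project, but it does not say how large that number is. Roberts and Weitzman [1980] wanted to know how it depends on uncertainty and learning. They proposed that a reservation price contains a premium governed by the speed at which uncertainty is resolved. For arms with an unknown success probability they made two further assertions, without proof. A mean preserving spread of the prior should raise the price, and sampling should lower it on average.

These questions concern arbitrary priors. Sharp quantitative results have mostly concerned particular priors or limiting discount factors.¹ As far as we know, the available bounds for a general prior do not match within a constant factor. The available comparison theorems use orders stronger than the mean preserving spread.²

This paper gives matching bounds for Bernoulli arms with geometric discounting. The premium is, within absolute constant factors, the sum of two terms. One is a truncated variance, and measures the return from making small distinctions. The other is a maximum over scales in the upper tail of the prior, and measures the return from screening for an exceptional arm. The constants do not depend on the prior or the discount factor. When the formula is applied to several independent arms with a common prior mean, they do not depend on the number of arms either.

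The lower bound comes from an exactly solvable rule, in which the arm races against a simulated coin. The upper bound rests on an inequality for all stopping rules. Roughly, screening for improvements of different sizes requires disjoint stretches of sampling, so the costs add. This is why only the best single scale enters the formula. It is also why the premium can be expected to rise, since the data may reveal which scale to examine.

The formula is an estimate, and we have not optimized its constants. It does not rank arms whose prices are close. When the price is near the top of the prior's support, it does not measure the remaining gap. The threshold $\beta=1/2$ and the failure of average decline are exact results, proved separately.

¹ Berry and Fristedt [1985] give bounds for Bernoulli arms. Brezzi and Lai [2000] bound the premium by $\beta/(1-\beta)$ times the prior standard deviation. For patient decision makers see Kelly [1981] and Chang and Lai [1987]. For normal arms with normal priors see Yao [2006], Lattimore [2016] and Russo [2021].

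² Gittins and Wang [1992] compare conjugate priors with the same mean. Yu [2011] extends such comparisons and treats priors ordered by relative log-concavity.

## The Model

An arm has an unknown success probability $\theta\in[0,1]$, with prior $\pi$ and prior mean $\mu$. Given $\theta$, pulls are independent and pay 1 with probability $\theta$ and 0 otherwise. The discount factor is $\beta\in(0,1)$, and $\delta=1-\beta$. All present values are multiplied by $\delta$, so they are expressed per period.

A *rule* is a stopping time $\tau\in\{0,1,\dots,\infty\}$ giving the number of pulls. It may use a randomizing device independent of the arm. Its *usage* is

$$T(\theta)=\delta\sum_{t\ge0}\beta^tP_\theta(\tau>t)=1-E_\theta\beta^\tau .$$

Its expected reward is $E[\theta T(\theta)]$. The reservation price, in the ratio form of Gittins [1979], and the learning premium are

$$Z(\pi)=\sup_{T\not\equiv0}\frac{E[\theta T]}{E[T]},\qquad \Pi(\pi)=Z(\pi)-\mu .$$

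To treat several arms at once, define for $0\le w\le1$

$$\Pi(\pi,w)=\sup_{T\not\equiv0}\frac{\operatorname{Cov}(\theta,T)}{w+E[T]}. \tag{1}$$

Thus $\Pi(\pi,0)=\Pi(\pi)$. With $N$ independent arms and one pull per period, $W$ denotes the optimal value. If all priors have mean $\mu$, then $W-\mu$ is the gain from learning.

We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Put

$$\rho(c)=\sqrt{\delta\,\bigl(c(1-c)+\delta\bigr)} .$$

This is roughly the smallest departure from success probability $c$ that can be detected in $1/\delta$ pulls. Note that $\rho(c)\ge\delta$.

## Examples

We need the usages of three rules.

### (1) Staying with a Winner

Pull until the first failure. Then $T(\theta)=\delta/(1-\beta\theta)$.

### (2) A Single Trial

Pull once. Stop after a failure, and continue forever after a success. Then $T(\theta)=\delta+\beta\theta$.

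### (3) A Race

Fix $\sigma\in(0,1)$. A *round* begins with one pull and ends if that pull fails. Otherwise a race starts, with both scores at zero. Each further pull is paired with the toss of a coin having success probability $\sigma$. The round ends when the coin has more successes than the arm.

The arm's lead rises by one with probability $p=\theta(1-\sigma)$ and falls by one with probability $q=(1-\theta)\sigma$. The expected discount factor $z$ over the race therefore satisfies

$$z=\beta\bigl(q+(1-p-q)z+pz^2\bigr).$$

Put $\varepsilon=\delta/\beta$. The usage of one round is $\beta x$, where $x=\varepsilon+\theta(1-z)$. Substitution gives

$$(1-\sigma)x^2-(\theta-m)x-\sigma\varepsilon(1+\varepsilon)=0,\qquad m=\sigma-\varepsilon(1-2\sigma).$$

So the usage of a round is a positive constant times

$$k(\theta)=\theta-m+\sqrt{(\theta-m)^2+\omega^2},\qquad \omega^2=4\sigma(1-\sigma)\varepsilon(1+\varepsilon). \tag{2}$$

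Any $m\in[0,1]$ is obtained by taking $\sigma=(m+\varepsilon)/(1+2\varepsilon)$. If $\beta\ge1/2$, then $\delta\le\varepsilon\le\min(1,2\delta)$, and hence $\omega\asymp\rho(m)$.

Now repeat rounds, quitting with a fixed probability $1-r$ before each one, including the first. The resulting usage satisfies $T=r[\beta x+(1-\beta x)T]$. By choosing $r$, we can therefore obtain

$$T(\theta)=\frac{k(\theta)}{h+k(\theta)}\qquad\text{for any }h>0. \tag{3}$$

## The Basic Theorem

Fix a center $c\in[0,1]$, and write

$$u=\theta-c,\qquad v=c(1-c),\qquad \rho=\rho(c).$$

Define

$$A=E\,\frac{u^2}{\rho+|u|}, \tag{4}$$

$$B=\sup_{\rho\le s\le h}\ \min\left\{s,\ \frac{E\bigl[(u-s)_+^2/(h+(u-s)_+)\bigr]}{w+\delta(v+s)/(sh)}\right\}. \tag{5}$$

Let $F_c(\pi,w)=A+B$. We drop the subscript when $c=\mu$. For $w=0$ the supremum over $h$ is approached as $h\to\infty$, so

$$F(\pi,0)=E\,\frac{u^2}{\rho+|u|}+\sup_{s\ge\rho}\ \min\left\{s,\ \frac{s\,E(u-s)_+^2}{\delta(v+s)}\right\}. \tag{6}$$

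In (5), $s$ is the size of the improvement being sought. Screening out an ordinary arm takes about $(v+s)/s^2$ pulls, or a fraction $\delta(v+s)/s^2$ of the horizon. Taking $h>s$ makes the screen cheaper and less reliable. The number $w$ is the cost of using up one of a limited supply of arms.

**Theorem 1.** *Consider Bernoulli arms with any discount factor $\beta\in(0,1)$.*

*(a) For every prior $\pi$,*

$$\Pi(\pi)\asymp\beta F(\pi,0).$$

*(b) For $N\ge2$ independent arms whose priors $\pi_1,\dots,\pi_N$ have a common mean $\mu$,*

$$W-\mu\asymp\beta\max_{(w_i)}\ \min_{i:\,w_i>0}F(\pi_i,w_i),$$

*where the maximum is over probability vectors. If all priors equal $\pi$, the right side is $\beta F(\pi,1/N)$. A constant fraction of $W-\mu$ is earned by trying the arms in a fixed order, using the rules of Examples (2) and (3), never returning to an arm, and holding one arm in reserve.*

## Proof of the Basic Theorem

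Call a rule *monotone* if it is deterministic and each event $\{\tau>t\}$ is preserved when a failure is changed to a success. The usage of a monotone rule is nondecreasing in $\theta$. The first lemma is standard (see Berry and Fristedt [1985]).

**Lemma 1.** *For every $\lambda$, some monotone rule maximizes $E[(\theta-\lambda)T]$. For $\lambda=Z(\pi)$, there is a monotone rule with $E[(\theta-\lambda)T]=0$ that makes the first pull and stops if it fails.*

*Proof.* If $\pi$ is carried by $\{0,1\}$, one pull reveals $\theta$ and the claim is immediate. Otherwise let $m(a,b)$ be the posterior mean after $a$ successes and $b$ failures. By the Cauchy–Schwarz inequality,

$$m(a+1,b)\ge m(a,b)\ge m(a,b+1).$$

The value of pulling once more and then proceeding optimally satisfies

$$C(a,b)=\delta(m-\lambda)+\beta\bigl[m\,C(a+1,b)_++(1-m)\,C(a,b+1)_+\bigr],$$

where $m=m(a,b)$. Successive approximation from zero preserves the inequalities

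$$C(a+1,b)\ge C(a,b)\ge C(a,b+1).$$

So the optimal rule "continue while $C>0$" is monotone. If $\lambda=Z(\pi)$, then $C(0,0)=0$ and $C(0,1)\le0$. Make the first pull and then follow this rule. ∎

The next lemma combines a Lagrangian bound with a threshold argument. Both ideas are familiar.³

**Lemma 2.** *In the setting of Theorem 1(b), let*

$$R=\max_{(w_i)}\min_{i:\,w_i>0}\Pi(\pi_i,w_i).$$

*Then $R/2\le W-\mu\le2R$. Moreover, suppose $\ell>0$ and rules $T_i$ satisfy $E[(\theta_i-\mu-\ell)T_i]\ge w_i\ell$ for a probability vector $(w_i)$. Then using them in sequence, with one arm in reserve, gains at least $\ell/2$.*

*Proof.* Put $V_i(\ell)=\max_T E[(\theta_i-\mu-\ell)T]$. This function is nonnegative, continuous and nonincreasing. For $w,\ell>0$, we have $\Pi(\pi_i,w)\ge\ell$ exactly when $V_i(\ell)\ge w\ell$. It follows that $R$ is the solution of $\sum_iV_i(R)=R$. If $R>0$, optimal weights are $w_i=V_i(R)/R$.

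Consider any policy. Let $t_j$ be the calendar time of pull $j+1$ of arm $i$, possibly infinite. The numbers $\beta^{t_j-j}$ are nonincreasing in $j$. Each is determined by the first $j$ outcomes of arm $i$ and by data independent of that arm. They are therefore the conditional survival probabilities of a randomized rule for arm $i$. So the rewards from this arm, net of a charge $\mu+R$ per pull, are worth at most $V_i(R)$. Summing over arms gives $W-\mu-R\le R$.

For the lower bound, reserve an arm with $w_i\le1/2$. Apply the rules to the other arms in turn, and then use the reserve forever. Let $x_i=E[T_i]$. Arm $i$ is reached with expected discount factor $d_i=\prod_{j<i}(1-x_j)$, and the reserve with some factor $d\le d_i$. The gain is at least

$$\sum_id_i(w_i\ell+x_i\ell)\ge d\ell/2+(1-d)\ell\ge\ell/2 .$$

Taking $\ell=R$ and the maximizing rules gives $W-\mu\ge R/2$. ∎

³ See Samuel-Cahn [1984] for the threshold argument, and Guha and Munagala [2013] for constant-factor sequential bandit policies obtained by Lagrangian relaxation.

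It remains to prove that $\Pi(\pi,w)\asymp\beta F(\pi,w)$ for all $w\in[0,1]$.

**Lemma 3.** *$\Pi(\pi,w)\gtrsim\beta F(\pi,w)$, even if the supremum in (1) is restricted to Examples (2) and (3).*

*Proof.* Take $c=\mu$. If $\beta<1/2$, then $\rho\asymp1$, $A\asymp\operatorname{Var}\theta$ and $B\le2\operatorname{Var}\theta$. A single trial has $\operatorname{Cov}(\theta,T)=\beta\operatorname{Var}\theta$, and the denominator in (1) is at most 2. This proves the lemma in that case.

Let $\beta\ge1/2$. First use (3) with $m=\mu$ and $h=\omega$. Then

$$T-\frac12=\frac{u}{2\bigl(\omega+\sqrt{u^2+\omega^2}\bigr)} .$$

Since $\omega\asymp\rho$, we get $\operatorname{Cov}(\theta,T)\asymp A$. Hence $\Pi(\pi,w)\gtrsim A$.

Next fix $\rho\le s\le h$ with $P(u>s)>0$. Use (3) with this $h$ and with $m=\mu+s/2$. Then

$$\omega^2\lesssim\delta(v+s)\lesssim s^2 .$$

For $0\le\ell\le s/4$, formula (2) gives

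$$k(\mu+\ell)\le 2\omega^2/s\lesssim\delta(v+s)/s\lesssim h .$$

The slope of $k$ is at least 1 to the right of $m$. So for $u>s$ we have $k(\theta)-k(\mu+\ell)\ge u/2$, and also $k(\theta)\lesssim u$. Therefore

$$T(\mu+\ell)\lesssim\frac{\delta(v+s)}{sh},\qquad T(\theta)-T(\mu+\ell)\gtrsim\frac{u}{h+u}\quad(u>s).$$

Because $Eu=0$,

$$E[(u-\ell)T]=E\bigl[(u-\ell)\bigl(T-T(\mu+\ell)\bigr)\bigr]-\ell\,T(\mu+\ell).$$

The integrand on the right is nonnegative everywhere. Keeping only $u>s$ gives, with absolute constants $c_1,C_1>0$,

$$E[(u-\ell)T]\ge c_1E\Bigl[\frac{u^2}{h+u};\,u>s\Bigr]-C_1\ell\,\frac{\delta(v+s)}{sh}.$$

Choose $\ell$ to be a sufficiently small absolute multiple of the minimum in (5). The right side is then at least $w\ell$, so the ratio in (1) is at least $\ell$. Hence $\Pi(\pi,w)\gtrsim B$. ∎

For the upper bound, introduce an independent clock $\eta$ with $P(\eta=t)=\delta\beta^t$ for $t\ge0$, and put $n=\min(\tau,\eta)$. Then

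$$T(\theta)=P_\theta(\tau>\eta),\qquad E_\theta n=\beta T(\theta)/\delta. \tag{7}$$

**Lemma 4.** *Every usage $T\not\equiv0$ satisfies*

$$|T(\theta)-T(c)|\le(\beta/\delta)\,|\theta-c|\,T(c). \tag{8}$$

*If $|\theta-c|\le2\rho(c)$, it also satisfies*

$$\left|\log\frac{T(\theta)}{T(c)}\right|\le\frac{6|\theta-c|}{\rho(c)}. \tag{9}$$

*Proof.* Generate the outcomes for $\theta$ and $c$ from the same uniform variables. The two runs can disagree about $\{\tau>\eta\}$ only if their outcomes differ during the first $n$ pulls of the run at $c$. This has probability at most $|\theta-c|E_cn$, which proves (8). In particular, $|T'|\le T/\delta$.

For a second bound we use the sequential information inequality of Wolfowitz [1947]. Let $X_t$ count the successes in $t$ pulls, and put $Y_t=(X_t-t\theta)/(\theta(1-\theta))$. Termwise differentiation gives $T'(\theta)=E_\theta[Y_n;\tau>\eta]$. Wald's identity gives $E_\theta Y_n^2=E_\theta n/(\theta(1-\theta))$. By Cauchy–Schwarz and (7),

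$$|T'(\theta)|\le \frac{T(\theta)}{\sqrt{\delta\theta(1-\theta)}} .$$

Together the two bounds imply $|T'|/T\le\sqrt2/\rho(\theta)$.

If $|\theta-c|\le2\rho(c)$, then

$$\rho(\theta)^2\ge\max\{\delta^2,\ \rho(c)^2-2\delta\rho(c)\}\ge\rho(c)^2/16 .$$

Integrating proves (9). ∎

The next lemma is the main step. It says that the costs of screening at different scales add up.

**Lemma 5.** *Let $0<c<1$, $v=c(1-c)$ and $s_j=2^js_0$, where $s_0\ge\sqrt{\delta v}$. Every usage satisfies*

$$\sum_{j\ge0:\ s_j\le v/2}\frac{\delta v}{s_j^2}\,T(c+s_j)\lesssim T(c). \tag{10}$$

*Proof.* For $0<s\le v/2$, the likelihood ratio of $c+s$ to $c$ is

$$\Lambda_t(s)=\Bigl(1+\frac sc\Bigr)^{X_t}\Bigl(1-\frac s{1-c}\Bigr)^{t-X_t}.$$

Under $P_c$ it is a martingale. Each pull multiplies it by a factor in $[1/2,3/2]$ with mean 1 and variance $s^2/v$.

Let $\phi$ be the continuously differentiable function that vanishes on $[0,3]$, has $\phi''=1$ on $(3,4)$, and is linear thereafter. Then $\phi\ge0$ and $x\le4+\phi(x)$. Hence

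$$T(c+s)=E_c[\Lambda_n;\tau>\eta]\le4T(c)+E_c\,\phi(\Lambda_n).$$

A step from $\Lambda_t$ can meet the interval $(3,4)$ only if $2\le\Lambda_t\le8$. In that case Taylor's formula bounds the expected increase in $\phi$ by $32s^2/v$. Otherwise the expected increase is zero. Thus

$$\frac{\delta v}{s^2}\,T(c+s)\le\frac{4\delta v}{s^2}\,T(c)+32\,\delta\sum_{t\ge0}P_c\bigl(n>t,\ 2\le\Lambda_t(s)\le8\bigr). \tag{11}$$

We claim that, for a fixed history, at most five of the $s_j\le v/2$ satisfy $2\le\Lambda_t(s_j)\le8$. Put $g(s)=\log_2\Lambda_t(s)$, so that $g(0)=0$. The function $-g''$ is a constant multiple of

$$\frac{X_t}{(c+s)^2}+\frac{t-X_t}{(1-c-s)^2},$$

which varies by a factor of at most 4 on $[0,v/2]$.

Suppose $g$ takes values in $[1,3]$ at three grid points $s<s'<s''$. The two quantities

$$\frac{g(s)/s-g(s')/s'}{s'-s},\qquad \frac{g(s')/s'-g(s'')/s''}{s''-s'}$$

are negatives of second divided differences, so each is a value of $-g''/2$. If $s'\ge3s$, the first is at least $(s'/s-3)/s'^2$. The second is at most $3/s'^2$. Therefore $s'\le15s$. All qualifying grid points except the largest thus lie within a factor 15 of one another. This proves the claim.

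Now sum (11) over $s=s_j$. The first terms total at most $(16/3)T(c)$. The second terms total at most $160\,\delta E_cn$, which is at most $160\,T(c)$ by (7). ∎

**Lemma 6.** *For every center $c\in[0,1]$ and every $w\in[0,1]$, we have $\Pi(\pi,w)\lesssim F_c(\pi,w)$.*

*Proof.* Put $K=F_c(\pi,w)$. By Lemma 1, it is enough to show that every nondecreasing usage $T\not\equiv0$ satisfies

$$\operatorname{Cov}(\theta,T)\lesssim K\,(w+E[T]). \tag{12}$$

Indeed, for any $\ell\ge0$, if some rule has $\operatorname{Cov}(\theta,T)-\ell E[T]>w\ell$, then so does a monotone one.

*Step 1: a tail bound on the prior.* Suppose $s\ge2\rho$, $s>2K$ and $h\ge s$. In the term of (5) indexed by $(s/2,h)$, the first entry of the minimum exceeds $K$. So the second entry is at most $K$. Since $u-s/2\ge u/2$ when $u>s$, this gives

$$E\Bigl[\frac{u^2}{h+u};\,u>s\Bigr]\le8K\Bigl(w+\frac{\delta(v+s)}{sh}\Bigr). \tag{13}$$

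*Step 2: the reward from the upper tail.* Suppose $L\ge2\rho$ and $L>2K$, and let $c'\in[0,c]$ satisfy $c-c'\le L$. We show that

$$E[uT;\,u>L]\lesssim K\bigl(w+T(c')\bigr). \tag{14}$$

Let $L^*=\max(L,v/16)$. For $u>L^*$, inequality (8) gives $T(\theta)\le3uT(c')/\delta$. Put $h=\max\{L^*,\delta/(3T(c'))\}$. On this range,

$$T\le\min(1,u/h)\le \frac{2u}{h+u}.$$

By (13),

$$E[uT;\,u>L^*]\le16K(w+17\delta/h)\lesssim K\bigl(w+T(c')\bigr).$$

It remains to treat $L<u\le v/16$, when this range is nonempty. Use the points $s_j=2^jL<v/16$. Set $t_j=T(c+2s_j)$ and $t_{-1}=0$. On the remaining range,

$$T\le\sum_j(t_j-t_{j-1})\,\mathbf 1\{u>s_j\}.$$

Taking $h=s=s_j$ in (13) gives $E[u;u>s_j]\le16K(w+2\delta v/s_j^2)$. Since the increments of $t_j$ sum to at most 1, this range contributes at most

$$16K\Bigl(w+2\sum_j t_j\,\frac{\delta v}{s_j^2}\Bigr).$$

Here $v'=c'(1-c')$ lies between $15v/16$ and $17v/16$. Also $t_j\le T(c'+4s_j)$, and $\sqrt{\delta v'}\le4s_j\le v'/2$. Lemma 5, applied at $c'$ with the points $4s_j$, bounds the sum by a constant times $T(c')$. This proves (14).

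*Step 3: the case $K\ge\rho$.* From (4), $E|u|\le\rho+A\le2K$. Take $L=4K$ and $c'=\max(0,c-L)$. Markov's inequality gives $P(\theta\ge c')\ge1/2$, so $T(c')\le2E[T]$. Then

$$\operatorname{Cov}(\theta,T)=E[(u-Eu)T]\le6K\,E[T]+E[uT;\,u>L],$$

and (14) gives (12).

*Step 4: the case $K<\rho$.* Now $E|u|\le2\rho$ and $P(|u|>2\rho)\le3/4$. By (9), $T(c)\lesssim E[T]$.

Put $g=|u|/(\rho+|u|)$. For $u\le2\rho$ we have $|T-T(c)|\lesssim T(c)\,g$. This follows from (9) when $|u|\le2\rho$, and from $0\le T\le T(c)$ when $u<-2\rho$. For $u>2\rho$ we have $|T-T(c)|\le T$. Therefore

$$\begin{aligned}\operatorname{Cov}(\theta,T)&\le E\bigl[(|u|+E|u|)\,|T-T(c)|\bigr]\\&\lesssim T(c)\bigl(E[|u|g]+E|u|\,E[g]\bigr)+E[uT;\,u>2\rho].\end{aligned}$$

Since $g$ increases with $|u|$, we have $E|u|\,E[g]\le E[|u|g]=A$. Applying (14) with $L=2\rho$ and $c'=c$ gives (12). ∎

*Proof of Theorem 1.* For $\beta\ge1/2$, Lemmas 3 and 6 give $\Pi(\pi,w)\asymp\beta F(\pi,w)$.

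For $\beta<1/2$, inequality (8) gives $\operatorname{Cov}(\theta,T)\le2\beta\,T(\mu)\operatorname{Var}\theta$. It also gives $T(\mu)\le2T(\theta)$ for all $\theta$. Hence $\Pi(\pi,w)\le4\beta\operatorname{Var}\theta$. With Lemma 3 and its proof,

$$\Pi(\pi,w)\asymp\beta\operatorname{Var}\theta\asymp\beta F(\pi,w)\qquad(\beta<1/2). \tag{15}$$

Part (a) is the case $w=0$. Part (b), including the assertion about policies, follows from Lemmas 2 and 3. With identical priors, equal weights are optimal because $F$ is nonincreasing in $w$. ∎

## Computation

No dynamic program is needed to evaluate (6). Round $s$ down to a point $s_j=2^j\rho$. This reduces the minimum in (6) by at most a factor of 2, and points with $s_j\ge1$ contribute nothing. Since $\rho\ge\delta$, it is enough to evaluate $A$ and at most $1+\log_2(1/\delta)$ partial moments $E(u-s_j)_+^2$.

## Applications

### (1) Narrow Priors and Long Shots

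If the prior is supported within $\rho$ of its mean, then $B=0$ and

$$\Pi(\pi)\asymp\beta\operatorname{Var}\theta/\rho .$$

One pull moves the posterior mean with standard deviation $\operatorname{Var}\theta/\sqrt v$. When $v\ge\delta$, the premium is therefore of the order of this volatility divided by $\sqrt\delta$. This agrees with the option value that Roberts and Weitzman obtained for a random walk.

Outside this range, variance can be a poor guide. Let $4\sqrt\delta\le a\le1/2$ and $0<p\le1/4$. Put mass $p$ at $1/2+a$ and the rest at $1/2$. The supremum in (5) is attained within a constant factor at $s=h=a/4$, and $A\le2pa$. For $N\ge2$ independent arms of this kind,

$$W-\mu\asymp\min\Bigl\{a,\ \frac{pa}{1/N+\delta/a^2}\Bigr\},\qquad \Pi(\pi)\asymp\min\Bigl\{a,\ \frac{pa^3}{\delta}\Bigr\}.$$

The premium for a rare improvement is cubic in its size. If the mass $p$ is placed at $1/2-a$ instead, the variance is the same, but $A\asymp pa$ and $B\le pa$. The premium is then only of order $pa$.

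### (2) Mean Preserving Spreads

A prior $\pi'$ is a mean preserving spread of $\pi$ if $E_{\pi'}f\ge E_\pi f$ for every convex $f$.

**Theorem 2.** *Consider Bernoulli arms with discount factor $\beta\in(0,1)$.*

*(a) The inequality $Z(\pi')\ge Z(\pi)$ holds for every prior $\pi$ and every mean preserving spread $\pi'$ if and only if $\beta\le1/2$.*

*(b) For every $\beta$, a mean preserving spread satisfies $\Pi(\pi')\gtrsim\Pi(\pi)$. In the setting of Theorem 1(b), spreading any of the priors likewise preserves an absolute constant fraction of $W-\mu$.*

*Proof.* A spread leaves $\mu$, $v$ and $\rho$ unchanged, and the integrands in (4) and (5) are convex. So it cannot lower $F$. Part (b) now follows from Theorem 1.

*Sufficiency in (a).* Let $\beta\le1/2$ and $\lambda=Z(\pi)$, and put $q(\theta)=\theta(\theta-\lambda)$. For any rule write $D=T/\delta$. We claim that $qD$ is convex for every monotone rule.

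By truncation it suffices to consider bounded rules, and we use induction on the bound. The case $D=0$ is trivial. Otherwise

$$D=1+\beta\bigl(\theta D_1+(1-\theta)D_0\bigr),$$

where $D_1$ and $D_0$ describe the monotone rules followed after a success and after a failure. Differentiating,

$$(qD)''=2+\beta\bigl[\theta(qD_1)''+(1-\theta)(qD_0)''\bigr]+2\beta\bigl(q(D_1-D_0)\bigr)'.$$

So it is enough to prove

$$\beta\bigl(q(D_1-D_0)\bigr)'\ge-1. \tag{16}$$

By monotonicity, $D_1-D_0=\sum_t\beta^tP_\theta(G_t)$, where $G_t$ is an event determined by $t$ pulls. Since $q=(1-\lambda)\theta^2-\lambda\theta(1-\theta)$, we may check (16) separately for $\theta^2$ and for $-\theta(1-\theta)$.

For the first, $(\theta^2P_\theta(G_t))'\ge-t$, and $\sum_tt\beta^{t+1}\le1$. For the second,

$$\bigl(\theta(1-\theta)P_\theta(G_t)\bigr)'=E_\theta[1-2\theta+X_t-t\theta;\,G_t]\le\sqrt{(1-2\theta)^2+t\theta(1-\theta)} .$$

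We have $\beta^{t+1}\le2^{-t-1}$, and these latter weights form a distribution with mean 1. By Jensen's inequality the weighted sum is at most $\sqrt{(1-2\theta)^2+\theta(1-\theta)}\le1$. This proves (16) and the claim.

The rule of Lemma 1 stops after an initial failure. For this rule,

$$f(\theta)=(\theta-\lambda)D(\theta)=\theta-\lambda+\beta qD_1$$

is convex. Hence $E_{\pi'}f\ge E_\pi f=0$, which gives $Z(\pi')\ge\lambda$.

*Necessity in (a).* Let $\beta>1/2$. Choose $\lambda_0\in(0,1)$ and an integer $J$ such that

$$\lambda_0\,\beta\,\frac{1-\beta^J}{1-\beta}>1. \tag{17}$$

The prior with mass $\alpha$ at 0 and $1-\alpha$ at 1 has price $(1-\alpha)/(1-\alpha\beta)$. Choose $\alpha\in(0,1)$ to make this equal to $\lambda_0$, and fix $\theta^*\in(\lambda_0,1)$.

For small $x>0$, let $\pi$ put mass $\alpha$ at $x$, mass $x^{3/2}$ at $\theta^*$, and the rest at 1. Obtain $\pi'$ by splitting the mass at $x$ equally between 0 and $2x$.

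The function $Z$ is weakly continuous, because rules that make the first pull have $T\ge\delta$ and are uniformly Lipschitz by (8). So $\lambda=Z(\pi')$ tends to $\lambda_0$ as $x\to0$. For small $x$, the rule constructed in Lemma 1 for $\pi'$ behaves as follows.

- It stops after an initial failure and continues after an initial success.
- It stops after a success followed by a failure. The atom at $2x$ then has weight of order $x$, against order $x^{3/2}$ at $\theta^*$, so the posterior price tends to 0.
- It continues after two successes followed by fewer than $J$ failures. The atom at $2x$ then has weight of order only $x^2$, so the posterior mean exceeds $\lambda$.

Consequently $D(\theta)=1+\beta\theta+\beta^2\theta^2D_{11}(\theta)$, where $D_{11}$ describes the rule after two successes and $D_{11}(0)\ge(1-\beta^J)/(1-\beta)$. For $f=(\theta-\lambda)D$,

$$f''(0)/2=\beta-\lambda\beta^2D_{11}(0).$$

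By (17), this is negative and bounded away from zero as $x\to0$.

The $j$th derivative of the probability of an event determined by $t$ pulls has absolute value at most $(2t)^j$. So $|f'''|$ is bounded in terms of $\beta$ alone. For small $x$, then, $f$ is strictly concave on $[0,2x]$. Hence $E_\pi f>E_{\pi'}f=0$, and $Z(\pi)>Z(\pi')$. ∎

### (3) The Expected Path of the Reservation Price

Let $\pi_t$ be the posterior after $t$ pulls. The posterior mean is a martingale, so the expected change in the reservation price equals the expected change in the premium. Define

$$M(\beta)=\sup_{\pi,\ t\ge0}\frac{E\,\Pi(\pi_t)}{\Pi(\pi)},$$

where $\pi$ ranges over nondegenerate priors. The assertion that prices decline on average is the assertion that $M(\beta)=1$.

**Theorem 3.** *For Bernoulli arms and every $\beta\in(0,1)$, there is a three-point prior with $E\,Z(\pi_1)>Z(\pi)$. Moreover,*

$$M(\beta)\asymp\log\frac{2}{1-\beta}.$$

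*Proof.* Put mass $p$ at each of 0 and 1, and mass $1-2p$ at $1/2$. Then $Z(\pi)\ge1/2$. At the charge $\lambda=Z(\pi)$, the proof of Lemma 1 shows that it is optimal to stop after an initial failure and to continue along a run of successes. A later failure reveals $\theta=1/2$, and then it is optimal to stop. So staying with a winner attains $Z(\pi)$. With $b=1-\beta/2$, as $p\to0$,

$$Z(\pi)=\frac12+\frac p2\Bigl(\frac b\delta-b\Bigr)+O(p^2).$$

The first pull succeeds with probability $1/2$. After a success, staying with a winner shows that the price is at least $1/2+pb/\delta+O(p^2)$. After a failure, a single trial shows that it is at least $1/2-p\delta/b+O(p^2)$. Therefore

$$E\,Z(\pi_1)-Z(\pi)\ge\frac p2\Bigl(b-\frac\delta b\Bigr)+O(p^2)=\frac{p\beta^2}{4(2-\beta)}+O(p^2),$$

which is positive for small $p$.

*Upper bound on $M$.* For $\beta<1/2$, use (15) and the fact that the expected posterior variance is at most the prior variance.

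For $\beta\ge1/2$, keep the center fixed at the original mean $\mu$. For any prior $\nu$ and each $s_j=2^j\rho<1$, put

$$b_j(\nu)=\min\Bigl\{s_j,\ \frac{s_jE_\nu(u-s_j)_+^2}{\delta(v+s_j)}\Bigr\}.$$

Lemma 6 and the rounding of the previous section give

$$\Pi(\pi_t)\lesssim A(\pi_t)+\sum_jb_j(\pi_t).$$

With the center fixed, $A$ is linear in the prior and each $b_j$ is concave. The posteriors average to $\pi$, so

$$E\,\Pi(\pi_t)\lesssim A(\pi)+\sum_jb_j(\pi)\lesssim\log(2/\delta)\,F(\pi,0)\lesssim\log(2/\delta)\,\Pi(\pi).$$

*Lower bound on $M$.* Since $M\ge1$, we may assume that $\delta$ is small. Let $J$ be the largest integer with $2^{-J-1}\ge\sqrt\delta$. For $j=1,\dots,J$, put mass $8^jp$ at $\theta_j=1/2+2^{-j}$, and put the rest at $1/2$.

With center $1/2$ and $w=0$, we have $A\le p\sum_j4^j\lesssim p/\delta$ and

$$B\le\frac{4p}{\delta}\,\sup_{s>0}\ s\sum_{j:\,2^{-j}>s}2^j\le\frac{8p}{\delta}.$$

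Lemma 6 gives $\Pi(\pi)\lesssim p/\delta$.

Let $G_j$ be the event that $X_t/t$ is closer to $\theta_j$ than to any other atom. These events are disjoint. Fix $t$ so large that $P_{\theta_j}(G_j)\ge1/2$ for every $j$. This choice does not depend on $p$.

Now let $p\to0$. There are finitely many histories of length $t$, and each posterior converges to the point mass at $1/2$. Apply Theorem 1(a) to the posterior, with $s=2^{-j-1}$ in (6). For all sufficiently small $p$, after every history and for every $j$,

$$\Pi(\pi_t)\gtrsim 8^{-j}\,\pi_t(\{\theta_j\})/\delta .$$

Use the $j$th inequality on the event $G_j$. Since

$$E\bigl[\pi_t(\{\theta_j\});\,G_j\bigr]=8^jp\,P_{\theta_j}(G_j),$$

we obtain $E\,\Pi(\pi_t)\gtrsim Jp/\delta$. Hence $M(\beta)\gtrsim J\asymp\log(2/\delta)$. ∎

Before sampling, this arm offers $J$ equally attractive long shots, and by Lemma 5 their screening costs add. Sampling indicates which one is worth testing. That information multiplies the expected premium by a factor of order $J$, even though the posterior variance falls on average.
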